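\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Zn}{\bm{Z}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\med}{med}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\title{\bf\Large Lower bounds for approximate ``sufficientness''\\ under scaled process priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among smooth Scaled Process (SP) priors for features-sampling models, the stable SPs and the Beta process are known to be the only ones under which the posterior of the latent scale depends on a sample of size $n$ just through the number $K_n$ of distinct features. We ask how large an error this characterization tolerates. For every other SP prior, smooth or not, we show that for large $n$ the posterior is at expected total variation distance at least $c\,v_n^{-1/2}$ from every rule based on $K_n$, where $v_n=o(n)$ is the expected number of features at unit scale. If, in addition, singletons make up a non-vanishing share of $v_n$, as happens under power laws, then the probability of discovering a new feature is at expected distance at least $c/n$ from every function of $K_n$. Generalized Gamma SPs with index in $(0,1)$ and a regular prior on the scale attain both rates, and for them we compute the exact constant in the second. Examples show that the bound $c/n$ can fail without the condition on singletons, and also outside the class of SPs.
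\end{abstract}

\section{Introduction}

The prior distribution of an exchangeable sequence is determined by its predictive distributions. A prior can therefore be selected by declaring which summaries of the sample should matter for prediction. This idea goes back to the ``sufficientness'' postulate of \citet{johnson}, which leads to the symmetric Dirichlet distribution (\citet{zabell82}). For species-sampling models, postulates of the same kind single out the Dirichlet process (\citet{regazzini,lo}), the Pitman-Yor process (\citet{zabell05}) and Gibbs-type priors (\citet{bacallado}).

In a features-sampling model each individual displays a finite set of features. Given a random measure $\tilde\mu=\sum_{i\ge1}\tilde p_i\delta_{\tilde w_i}$, with weights in $(0,1)$ and i.i.d.\ non-atomic labels independent of the weights, the observations are
\[
Z_j=\sum_{i\ge1}A_{j,i}\delta_{\tilde w_i},\qquad j\ge1,
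\]
where the $A_{j,i}$ are independent Bernoulli variables with parameters $\tilde p_i$. We write $\Zn=(Z_1,\dots,Z_n)$ for the sample, $K_n$ for its number of distinct features, and $Y_{n+1}=K_{n+1}-K_n$ for the number of new features of the next individual. Scaled Process (SP) priors (\citet{jot}) obtain the weights by dividing the jumps of a subordinator by a latent scale $\Psi$. Under smoothness and support assumptions, \citet[Theorems 4.1 and 4.2]{cf} show that the posterior of $\Psi$ depends only on $n$ exactly for the Beta process, and only on $(n,K_n)$ exactly for the stable SPs; the second result is due to \citet{cfmb}. More recently, \citet[Theorem 4]{bcg} proved that, in general features-sampling models, the law of the new features depends only on $(n,K_n)$ exactly for mixed Poisson and mixed binomial priors. See also \citet{battiston}.

These characterizations all require the postulate to hold exactly. They leave open whether some other SP prior satisfies it up to a very small error, in which case little would be lost by discarding the feature frequencies. In this paper we study the two errors
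\begin{align}
\delta_n&:=\inf_{\kappa}\ \E\,\big\|\P(\Psi\in\cdot\mid\Zn)-\kappa(K_n,\cdot)\big\|,\label{eq:delta}\\
\eps_n&:=\inf_{g}\ \E\,\big|\P(Y_{n+1}\ge1\mid\Zn)-g(K_n)\big|.\label{eq:eps}
\end{align}
Here $\|\cdot\|$ is the total variation distance, $\kappa$ is a Markov kernel and $g$ is a function, and both may depend on $n$ and on the prior. Counting the Beta process as the stable SP of index zero, both errors vanish for stable SPs. For non-stable SPs we prove the following, with constants that depend on the prior.
\begin{itemize}
\item[i)] For large $n$, $\delta_n\ge c\,v_n^{-1/2}$, where $v_n=o(n)$ is the expected value of $K_n$ at scale $\Psi=1$ (Theorem \ref{thm:latent}). Hence $\delta_n=O(n^{-1/2})$ already characterizes the stable SPs.
\item[ii)] If singletons make up a non-vanishing share of $v_n$, then $\eps_n\ge c/n$ for large $n$ (Theorem \ref{thm:pred}). Under this condition, $\eps_n=o(1/n)$ characterizes the stable SPs.
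\item[iii)] Both rates are attained by a class of smooth tiltings of the stable L\'evy density of index $\sigma\in(0,1)$, including the generalized Gamma density, when the prior on $\Psi$ is regular. In this class $n\eps_n$ has an explicit limit, which is unchanged if $g$ may also use all frequency counts of order $o(n)$ (Theorems \ref{thm:const} and \ref{thm:upper}).
\end{itemize}
Statements i) and ii) need no smoothness or support assumptions. We are not aware of earlier quantitative forms of the characterizations cited above.

Approximate sufficiency in total variation originates with \citet{lecam64}. Our lower bounds first reduce the problem to a single feature observed early in the sample. They then use the two-point method (\citet{lecam73}) and a local Gaussian approximation of Bernstein-von Mises type (\citet[Chapter 10]{vdv}). The limit in iii) comes from a second order expansion of the discovery probability, whose counterpart for Gibbs-type species-sampling models is due to \citet{arbel}. We derive the expansion by integrating the posterior score, a device familiar from \citet{dy}.

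Section \ref{sec:models} recalls SP priors and gives the reduction. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:sharp} shows that they are attained and gives two counterexamples to their extension. Section \ref{sec:disc} discusses what remains open.

\section{Features-sampling models}\label{sec:models}

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $x\asymp y$ if $x/y$ lies between two such constants.

\subsection{SP priors}

Let $\lambda:(0,\infty)\to[0,\infty)$ be a measurable L\'evy density with infinitely many jumps, that is
\[
\int_0^\infty\min\{x,1\}\lambda(x)\D x<\infty,\qquad \int_0^1\lambda(x)\D x=\infty .
\]
Given that the largest jump equals $a$, the remaining jumps divided by $a$ form a Poisson process on $(0,1)$ with intensity $a\lambda(as)\D s$ (\citet{jot}). An SP prior mixes this law over $a$.

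\begin{Definition}
Let $\Psi$ be a positive random variable with a density. The measure $\tilde\mu$ has an \emph{SP prior} if, given $\Psi=a$, its weights form a Poisson process on $(0,1)$ with intensity $a\lambda(as)\D s$. Let $a^*\le\infty$ be the essential supremum of $\Psi$. We call the prior \emph{stable} if $\lambda(x)=Cx^{-1-\sigma}$ for almost every $x\in(0,a^*)$, for some $C>0$ and $\sigma\in[0,1)$.
\end{Definition}

The case $\sigma=0$ requires $a^*<\infty$ and is the Beta process of \citet[Theorem 4.1]{cf}. We work with $\Theta=-\log\Psi$, whose density is denoted by $\pi$, and we always write $a=e^{-\theta}$. Set
\[
\phi_n(\theta)=\int_0^1s(1-s)^{n-1}a\lambda(as)\D s,\qquad \Phi_n=\sum_{i=1}^n\phi_i,\qquad v_n=\Phi_n(0).
\]
The sequence $\phi_n(\theta)$ is positive and strictly decreasing in $n$. By monotone and dominated convergence, $v_n\to\infty$ and $v_n/n\to0$.

Mark each feature with the first individual who displays it. By the marking theorem, given $\Theta=\theta$ the variables $Y_1=K_1,Y_2,\dots$ are independent Poisson with means $\phi_1(\theta),\phi_2(\theta),\dots$, and $Y_{n+1}$ is independent of $\Zn$. In particular,
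\[
\P(Y_{n+1}\ge1\mid\Zn)=\E[d_n(\Theta)\mid\Zn],\qquad d_n:=1-e^{-\phi_{n+1}}.
\]
Suppose that $\Zn$ displays $k$ features, with frequencies $m_1,\dots,m_k$. The joint posterior density of $\Theta$ and of the weights $s_1,\dots,s_k$ of these features is proportional to
\begin{equation}\label{eq:post}
\pi(\theta)\,e^{-\Phi_n(\theta)}\prod_{i=1}^k s_i^{m_i}(1-s_i)^{n-m_i}\,a\lambda(as_i);
\end{equation}
see \citet[Proposition 2]{cfmb}. For a stable prior, the marginal in $\theta$ is proportional to $\pi(\theta)e^{k\sigma\theta-\Phi_n(\theta)}$, so that $\delta_n=\eps_n=0$ for all $n$.

The function $\Phi_n$ need not be monotone, but
\[
G_n(\theta):=\int_0^\infty\{1-(1-xe^\theta)_+^n\}\lambda(x)\D x=\Phi_n(\theta)+\int_a^\infty\lambda(x)\D x
\]
is nondecreasing in $\theta$ and in $n$. With $\bar v(t)=\int_0^\infty\min\{tx,1\}\lambda(x)\D x$, comparison of the integrands gives
\begin{equation}\label{eq:vbar}
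(1-e^{-1})\,\bar v(ne^\theta)\le G_n(\theta)\le\bar v(ne^\theta).
\end{equation}
Since $\bar v(t)\le\bar v(ut)\le u\bar v(t)$ for $u\ge1$, it follows that
\begin{equation}\label{eq:comp}
\Phi_n(\theta)\asymp G_n(\theta)\asymp v_n\quad\text{for large $n$, uniformly for $\theta$ in compact sets.}
\end{equation}

\subsection{Reduction to a single feature}

We first show that non-stability is visible in the time at which one feature is discovered.

\begin{Lemma}\label{lem:witness}
For $n\ge3$ the function $\phi_n$ is continuously differentiable, and
\begin{equation}\label{eq:der}
\phi_n'=n\phi_n-(n-1)\phi_{n-1}.
\end{equation}
If the prior is not stable, there is $j\ge3$ such that $r:=\phi_{j+1}/(\phi_j+\phi_{j+1})$ satisfies $\P(r'(\Theta)\ne0)>0$.
\end{Lemma}

\begin{proof}
We have $\phi_n(\theta)=\int_0^\infty e_n(xe^\theta)\lambda(x)\D x$, where $e_n(s)=s(1-s)_+^{n-1}$. For $n\ge3$ the function $e_n$ is continuously differentiable, with $se_n'(s)=ne_n(s)-(n-1)e_{n-1}(s)$. This is bounded in absolute value by $n\min\{s,1\}$, so dominated convergence gives the first claim.

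Suppose that no $j$ has the stated property. Then, for $\pi$-almost every $\theta$, the ratio $\phi_j'(\theta)/\phi_j(\theta)$ has a common value $\sigma=\sigma(\theta)$ for all $j\ge3$. Fix such a $\theta$. By \eqref{eq:der},
\[
(j-\sigma)\phi_j(\theta)=(j-1)\phi_{j-1}(\theta),\qquad j\ge3,
\]
and $\sigma<1$ because $\phi_j<\phi_{j-1}$. The Beta integrals $B(1-\sigma,j)$ obey the same recursion, so $\phi_j(\theta)=CB(1-\sigma,j)$ for all $j\ge2$. The finite measures $s(1-s)a\lambda(as)\D s$ and $Cs^{-\sigma}(1-s)\D s$ on $(0,1)$ thus have the same moments, and they coincide. Hence $\lambda(x)$ is a multiple of $x^{-1-\sigma}$ almost everywhere on $(0,a)$, and $\sigma\ge0$ because there are infinitely many jumps. The exponent and the multiple agree for any two such values of $a$, and $a$ may be taken arbitrarily close to $a^*$. So the prior is stable.
\end{proof}

For a non-stable prior, fix $j$ and $r$ as in Lemma \ref{lem:witness}, put $J=j+1$, and define
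\[
F=\{Y_1=\dots=Y_{j-1}=0,\ Y_j+Y_J=1\},\qquad \Q=\P(\,\cdot\mid F).
\]
Under $\Q$, the density of $\Theta$ is $q\propto\pi\,(\phi_j+\phi_J)e^{-\Phi_J}$, which is positive wherever $\pi$ is. Let $n>J$. Under $\Q$ and given $\Theta=\theta$, the variable $Y_J$ is Bernoulli with parameter $r(\theta)$, and $K_n-1$ is an independent Poisson variable with mean $\mu_n(\theta)$, where
\begin{equation}\label{eq:mu}
\mu_n:=\Phi_n-\Phi_J=G_n-G_J,\qquad \mu_n'=n\phi_n-J\phi_J .
\end{equation}
The last identity follows by summing \eqref{eq:der}.

\begin{Lemma}\label{lem:reduction}
Let the prior be non-stable and $n>J$. For every measurable $w(\theta,k)\in[0,1]$ and every function $g$,
\[
\E\,\big|\E[w(\Theta,K_n)\mid\Zn]-g(K_n)\big|\ \ge\ \P(F)\,\E_\Q\big|\Cov_\Q\big(r(\Theta),w(\Theta,K_n)\mid K_n\big)\big|.
\]
\end{Lemma}

\begin{proof}
Let $X=\E[w(\Theta,K_n)\mid\Zn]-g(K_n)$ and $T=Y_J-\E_\Q[Y_J\mid K_n]$. Since $|T|\le1$ on $F$,
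\[
\E|X|\ge\P(F)\,\E_\Q|X|\ge\P(F)\,\E_\Q\big|\E_\Q[TX\mid K_n]\big|.
\]
Both $F$ and $T$ are determined by $\Zn$, and $\E_\Q[T\mid K_n]=0$. Therefore $\E_\Q[TX\mid K_n]=\E_\Q[Tw(\Theta,K_n)\mid K_n]$. This is the stated covariance, because $\E_\Q[Y_J\mid\Theta,K_n]=r(\Theta)$.
\end{proof}

\section{Approximate predictive characterizations for SPs}\label{sec:lower}

\subsection{The latent scale}

We start with the posterior of $\Psi$, which is the object of the two theorems in \citet{cf}.

\begin{Theorem}\label{thm:latent}
For every non-stable SP prior, $\liminf_{n\to\infty}\sqrt{v_n}\,\delta_n>0$. In particular, an SP prior is stable if and only if $\liminf_{n\to\infty}\sqrt n\,\delta_n<\infty$.
\end{Theorem}

\begin{proof}
We may replace $\Psi$ by $\Theta$ in \eqref{eq:delta}. Let $\hat r(k)=\E_\Q[r(\Theta)\mid K_n=k]$. Given a kernel $\kappa$, apply Lemma \ref{lem:reduction} with $w(\theta,k)=\mathbf 1\{r(\theta)>\hat r(k)\}$ and $g(k)=\int w(\theta,k)\kappa(k,\D\theta)$. The left-hand side is at most the expected distance in \eqref{eq:delta}, and the covariance is $\frac12\E_\Q[\,|r(\Theta)-\hat r(K_n)|\mid K_n]$. Hence
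\begin{equation}\label{eq:risk}
\delta_n\ge\tfrac12\,\P(F)\,\E_\Q|r(\Theta)-\hat r(K_n)|.
\end{equation}

Choose a compact interval $I$ with $\int_Iq|r'|>0$. By \eqref{eq:mu} and the monotonicity of $\phi_n$ in $n$, we have $|\mu_n'|\le2\Phi_n$. Then \eqref{eq:comp} gives $|(\sqrt{\mu_n})'|\le C_0\sqrt{v_n}$ on $I+[0,1]$, for large $n$ and a constant $C_0$. Put $\eta=1/(2C_0\sqrt{v_n})$. Two Poisson laws with means $x$ and $y$ have Hellinger affinity $\exp\{-(\sqrt x-\sqrt y)^2/2\}$, so their total variation distance is at most $|\sqrt x-\sqrt y|$. For $\theta\in I$, the laws of $K_n$ under $\Q$ given $\Theta=\theta$ and given $\Theta=\theta+\eta$ are thus at distance at most $1/2$. By the triangle inequality, the two conditional risks of $\hat r(K_n)$ add up to at least $|r(\theta+\eta)-r(\theta)|/2$. Integrating over $I$,
\[
2\,\E_\Q|r(\Theta)-\hat r(K_n)|\ge\frac12\int_I\min\{q(\theta),q(\theta+\eta)\}\,|r(\theta+\eta)-r(\theta)|\,\D\theta .
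\]
Translation is continuous in $L^1$ and $r$ is continuously differentiable, so the last integral is $\eta\,(\int_Iq|r'|+o(1))$. With \eqref{eq:risk}, this proves the first claim. The second follows from $v_n=o(n)$.
\end{proof}

Theorem \ref{thm:latent} has a first consequence for prediction. The conditional mutual information $I(Y_{n+1};\Zn\mid K_n)$ is the least expected logarithmic loss that is added by predicting $Y_{n+1}$ from $K_n$ rather than from $\Zn$.

\begin{Corollary}\label{cor:log}
If an SP prior is not stable and $\limsup_n v_n/(\log n)^2=\infty$, then for large $n$
\[
\sum_{i\ge n}I(Y_{i+1};\bm Z_i\mid K_i)\ge\frac{c}{v_n}.
\]
In particular, $I(Y_{n+1};\Zn\mid K_n)$ is not $O(n^{-2})$.
\end{Corollary}

\begin{proof}
Take rationals $\theta_1<\theta_2$ and put $\rho=e^{\theta_2-\theta_1}$. Bernoulli's inequality gives $G_{\lfloor\rho i\rfloor}(\theta_1)\le G_i(\theta_2)$. If $\sqrt{G_i(\theta_2)}-\sqrt{G_i(\theta_1)}$ were bounded in $i$, iteration would give $G_i(\theta_1)=O((\log i)^2)$, contrary to \eqref{eq:comp} and the hypothesis. So this difference diverges along a subsequence. Given $\Theta$, the sequence $\sqrt{K_i}-\sqrt{G_i(\Theta)}$ is tight. Comparing $\sqrt{K_i}$ with the midpoint of $\sqrt{G_i(\theta_1)}$ and $\sqrt{G_i(\theta_2)}$, along a further subsequence, therefore separates $\{\Theta\le\theta_1\}$ from $\{\Theta\ge\theta_2\}$ almost surely. Thus $\Psi$ is almost surely a function of $(K_i)_{i\ge n}$. The chain rule and Pinsker's inequality yield
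\[
2\delta_n^2\le I(\Psi;\Zn\mid K_n)\le\sum_{i\ge n}I(Y_{i+1};\Zn\mid K_n,\dots,K_i)\le\sum_{i\ge n}I(Y_{i+1};\bm Z_i\mid K_i).
\]
Now apply Theorem \ref{thm:latent} and use $v_n=o(n)$.
\end{proof}

\subsection{The discovery probability}

We turn to $\eps_n$. At scale $\Psi=1$, the expected number of singletons, i.e.\ of features displayed by exactly one individual, is $n\phi_n(0)$. We shall assume that
\begin{equation}\label{eq:growth}
\liminf_{n\to\infty}\frac{n\phi_n(0)}{v_n}>0 .
\end{equation}
This condition involves only the behaviour of $\lambda$ near zero. It holds if $\lambda(x)\asymp x^{-1-\sigma}$ near zero for some $\sigma\in(0,1)$. It also holds if $\int_x^\infty\lambda$ is regularly varying at zero with index $-\sigma\in(-1,0)$, in which case the ratio tends to $\sigma$ (\citet{ghp}). The next lemma serves as a substitute for regular variation.

\begin{Lemma}\label{lem:compact}
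Assume \eqref{eq:growth}. Then $v_n\ge n^c$ for some $c>0$ and all large $n$. Moreover, every sequence of sample sizes tending to infinity has a subsequence along which the following hold.
\begin{itemize}
\item[i)] Locally uniformly on $\R$, $\mu_n/v_n\to U$, $\mu_n'/v_n\to U'$ and $nd_n'/v_n\to U''$. Here $U$ is real analytic, $U>0$, $U'>0$, and the zeros of $U''$ are isolated.
\item[ii)] For every $\theta_1\in\R$, both $\inf_{\theta\ge\theta_1}\mu_n(\theta)/v_n$ and $\sup_{\theta\le\theta_1}\mu_n(\theta)/v_n$ tend to $U(\theta_1)$.
\end{itemize}
\end{Lemma}

\begin{proof}
By \eqref{eq:growth}, there is $\gamma>0$ with $v_n-v_{n-1}=\phi_n(0)\ge\gamma v_n/n$ for all $n\ge2$. Hence
\begin{equation}\label{eq:poly}
\frac{v_m}{v_n}\le\Big(\frac{m+1}{n+1}\Big)^{\gamma},\qquad 1\le m\le n,
\end{equation}
which gives the first claim.

Let $\nu_n$ be the image of the measure $v_n^{-1}nx\lambda(x)\D x$ under $x\mapsto nx$. Then
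\[
\nu_n([0,y])\le\max\{1,y\}\,\bar v(n)/v_n\le C(1+y),\qquad y\ge0.
\]
Pass to a subsequence along which $\nu_n$ converges vaguely on $[0,\infty)$ to a measure $\nu$. We have
\begin{align*}
\frac{n\phi_n(\theta)}{v_n}&=e^\theta\int\Big(1-\frac{ye^\theta}{n}\Big)_+^{n-1}\nu_n(\D y),\\
\frac{n\phi_{n+1}'(\theta)}{v_n}&=e^\theta\int\Big\{\Big(1-\frac{ye^\theta}{n}\Big)_+^{n}-ye^\theta\Big(1-\frac{ye^\theta}{n}\Big)_+^{n-1}\Big\}\nu_n(\D y).
\end{align*}
The integrands converge locally uniformly in $(\theta,y)$, and they are bounded in absolute value by $Ce^{-cy}$ for $\theta$ in a compact set. The two expressions therefore converge locally uniformly to $u$ and $u'$, where
\[
u(\theta)=e^\theta\int\exp\{-ye^\theta\}\,\nu(\D y).
\]
The function $u$ is real analytic. By \eqref{eq:growth}, $u(0)>0$, so $\nu\neq0$ and $u>0$ everywhere. Put $U(\theta)=1+\int_0^\theta u$. The limits in i) follow from \eqref{eq:mu}, from $\mu_n(0)/v_n\to1$, and from $d_n'=e^{-\phi_{n+1}}\phi_{n+1}'$, where $\phi_{n+1}=O(v_n/n)\to0$ locally uniformly. Since $U$ is nonnegative and strictly increasing on all of $\R$, it is positive and not affine. Thus $U''$ is analytic and not identically zero, which proves i).

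For $\theta\le\theta_1$ we have $\mu_n(\theta)\le G_n(\theta_1)=\mu_n(\theta_1)+G_J(\theta_1)$, and this settles the supremum in ii). For the infimum, note that $\bar v(t)\asymp v_{\lceil t\rceil}$ for $t\ge Je^{\theta_1}$. By \eqref{eq:vbar} and \eqref{eq:poly}, $G_J(\theta)/G_n(\theta)\le Cn^{-\gamma}$ uniformly over $\theta\ge\theta_1$. For such $\theta$ and large $n$,
\[
\mu_n(\theta)\ge(1-Cn^{-\gamma})G_n(\theta)\ge(1-Cn^{-\gamma})G_n(\theta_1)\ge(1-Cn^{-\gamma})\mu_n(\theta_1).\qedhere
\]
\end{proof}

The count $K_n$ locates $\Theta$ to within order $v_n^{-1/2}$. Over that range $r$ varies by order $v_n^{-1/2}$ and $d_n$ by order $v_n^{1/2}/n$. This suggests that their conditional covariance has order $1/n$, whatever the size of $v_n$, and the next theorem confirms it.

\begin{Theorem}\label{thm:pred}
For every non-stable SP prior satisfying \eqref{eq:growth},
\[
\liminf_{n\to\infty}n\,\eps_n>0 .
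\]
In particular, an SP prior satisfying \eqref{eq:growth} is stable if and only if $\eps_n=o(1/n)$ along some sequence of sample sizes tending to infinity.
\end{Theorem}

\begin{proof}
Take a sequence along which $n\eps_n$ tends to its lower limit, and pass to a subsequence as in Lemma \ref{lem:compact}. Let $C_n(k)$ be the covariance of $r$ and $d_n$ under the density proportional to $q\,\mu_n^ke^{-\mu_n}$. Lemma \ref{lem:reduction} with $w=d_n$ gives
\begin{equation}\label{eq:epscov}
\eps_n\ge\P(F)\,\E_\Q|C_n(K_n-1)|.
\end{equation}
Fix a Lebesgue point $\theta_0$ of $q$ with $q(\theta_0)>0$, and integers $k_n$ such that $(k_n-\mu_n(\theta_0))/\sqrt{v_n}$ is bounded. We claim that
\begin{equation}\label{eq:claim}
nC_n(k_n)\longrightarrow r'(\theta_0)\,\frac{U(\theta_0)U''(\theta_0)}{U'(\theta_0)^2}.
\end{equation}
It suffices to prove this when $(k_n-\mu_n(\theta_0))/\sqrt{v_n}$ has a limit $z$. Write $\theta=\theta_0+t/\sqrt{v_n}$ and set
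\begin{gather*}
q_n(t)=q(\theta),\qquad L_n(t)=\Big(\frac{\mu_n(\theta)}{k_n}\Big)^{k_n}e^{k_n-\mu_n(\theta)},\\
\rho_n(t)=\sqrt{v_n}\,\{r(\theta)-r(\theta_0)\},\qquad \xi_n(t)=\frac{n}{\sqrt{v_n}}\{d_n(\theta)-d_n(\theta_0)\}.
\end{gather*}
Then $nC_n(k_n)$ is the covariance of $\rho_n$ and $\xi_n$ under the density proportional to $q_nL_n$. The inequality $x-1-\log x\ge(\sqrt x-1)^2$ gives
\begin{equation}\label{eq:L}
L_n(t)\le\exp\big\{-\big(\sqrt{\mu_n(\theta)}-\sqrt{k_n}\big)^2\big\}.
\end{equation}

Consider first $|t|>\sqrt{v_n}$, that is $|\theta-\theta_0|>1$. There $L_n\le e^{-cv_n}$, by \eqref{eq:L} and Lemma \ref{lem:compact} ii) with $\theta_1=\theta_0\pm1$. Moreover $|\rho_n|$, $|\xi_n|$ and $\int q_n$ are all at most $Cn$. Since $v_n\ge n^c$, this region contributes $o(1)$ to the integrals of $1$, $\rho_n$, $\xi_n$ and $\rho_n\xi_n$ against $q_nL_n$.

Next let $|t|\le\sqrt{v_n}$. By Lemma \ref{lem:compact} i), $(\sqrt{\mu_n})'\ge c\sqrt{v_n}$ on $[\theta_0-1,\theta_0+1]$, so \eqref{eq:L} gives $L_n(t)\le Ce^{-ct^2}$. Also $|\rho_n(t)|+|\xi_n(t)|\le C|t|$. Locally uniformly in $t$,
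\[
L_n(t)\to\exp\Big\{-\frac{(U'(\theta_0)t-z)^2}{2U(\theta_0)}\Big\},\qquad \rho_n(t)\to r'(\theta_0)t,\qquad \xi_n(t)\to U''(\theta_0)t .
\]
Because $\theta_0$ is a Lebesgue point of the integrable function $q$, we have $\int_{-R}^R|q_n-q(\theta_0)|\to0$ for each $R>0$, and $\int_{-R}^Rq_n\le CR$ for all $R$ and $n$. The second bound and the Gaussian bound on $L_n$ make the contribution of $R<|t|\le\sqrt{v_n}$ small for large $R$, uniformly in $n$. So we may pass to the limit in all four integrals. After normalization, the limiting density is Gaussian with variance $U(\theta_0)/U'(\theta_0)^2$, and \eqref{eq:claim} follows.

Under $\Q$ and given $\Theta=\theta_0$, the sequence $(K_n-1-\mu_n(\theta_0))/\sqrt{v_n}$ is tight. Since \eqref{eq:claim} holds for every admissible sequence $k_n$, the variable $nC_n(K_n-1)$ converges in conditional probability to the same limit. This is true for $q$-almost every $\theta_0$. By \eqref{eq:epscov} and Fatou's lemma,
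\[
\liminf_n n\eps_n\ge\P(F)\int q\,|r'|\,\frac{U|U''|}{(U')^2}.
\]
The integral is positive, because $q|r'|>0$ on a set of positive measure and the zeros of $U''$ are isolated.
\end{proof}

\begin{Remark}
The event $\{Y_{n+1}\ge1\}$ is one of those over which a total variation distance is computed. Theorem \ref{thm:pred} therefore also bounds from below the expected total variation error of any approximation, based on $(n,K_n)$, to the whole predictive law of $Y_{n+1}$.
\end{Remark}

\section{Sharpness of the bounds}\label{sec:sharp}

\subsection{Tilted stable SPs}

In this subsection we assume the following regularity conditions.
\begin{itemize}
\item[(R1)] $\lambda(x)=x^{-1-\sigma}\ell(x)$, where $\sigma\in(0,1)$, the function $\ell$ is positive and continuously differentiable on $[0,\infty)$, and both $\ell$ and $\ell'/\ell$ are bounded.
\item[(R2)] The density $\pi$ is continuously differentiable, $\int|\pi'|<\infty$, and $\E[\Psi^2+\Psi^{-2}]<\infty$.
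\end{itemize}
Condition (R1) implies \eqref{eq:growth} and $v_n\asymp n^\sigma$. The main example is the generalized Gamma density, $\ell(x)=Ce^{-\tau x}$ with $\tau>0$ (\citet{brix}). For it, (R2) holds if $\Psi$ has the law of the largest jump, or a log-normal law. Define
\[
h(x)=-\frac{x\ell'(x)}{\ell(x)},\qquad H=\sum_{i\ge1}h(\Psi\tilde p_i).
\]
Since $|h(x)|\le Cx$, we have $\E[\sum_i|h(\Psi\tilde p_i)|\mid\Psi]\le C\Psi^{1-\sigma}$, and so $H$ is integrable.

We need an estimator of $\Psi$ based on $K_n$. Put
\[
z_n(a)=\int_0^1\{1-(1-s)^n\}s^{-1-\sigma}\ell(as)\D s,\qquad c_n=z_n(0)\asymp n^\sigma .
\]
Given $\Psi=a$, the count $K_n$ is Poisson with mean $a^{-\sigma}z_n(a)$. By (R1), $z_n(a)\le Cc_n$ and $|z_n(a)-c_n|\le Ca$. Hence
\begin{equation}\label{eq:V}
V_n:=\Big|\frac{\Psi^\sigma K_n}{c_n}-1\Big|\qquad\text{satisfies}\qquad \E[V_n\mid\Psi]\le C(1+\Psi)\,n^{-\sigma/2}.
\end{equation}
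In particular, $\hat\Psi_n:=(c_n/\max\{K_n,1\})^{1/\sigma}$ converges to $\Psi$ in probability. Finally, let $K_{n,m}$ be the number of features with frequency $m$ in $\Zn$.

\begin{Theorem}\label{thm:const}
Under {\rm(R1)} and {\rm(R2)},
\[
\lim_{n\to\infty}n\,\eps_n=\E\,\big|H-\med(H\mid\Psi)\big|<\infty,
\]
where $\med(H\mid\Psi)$ is a conditional median. The limit is the same if the function $g$ in \eqref{eq:eps} may also depend on $K_{n,1},\dots,K_{n,b_n}$, for any given sequence of integers $b_n=o(n)$.
\end{Theorem}

\begin{proof}
\emph{Step 1: an identity.} Let $n\ge2$, and let $H_n$ be the sum of $h(\Psi\tilde p_i)$ over the features observed in $\Zn$. Since $G_n'=n\phi_n$, we have $\Phi_n'=n\phi_n-a\lambda(a)$. Also $a\lambda(as)=e^{\sigma\theta}s^{-1-\sigma}\ell(as)$. The logarithmic derivative of \eqref{eq:post} with respect to $\theta$ is therefore
\[
\beta(\theta)-n\phi_n(\theta)+\sigma k+\sum_{i=1}^kh(as_i),\qquad \beta(\theta):=\frac{\pi'(\theta)}{\pi(\theta)}+a\lambda(a).
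\]
Where $\pi$ vanishes, so does the derivative of \eqref{eq:post}. By (R1) and (R2) each term above is integrable under the prior, and hence under the posterior. So \eqref{eq:post} and its derivative in $\theta$ are both integrable, and the derivative integrates to zero. This gives
\begin{equation}\label{eq:stein}
\E[n\phi_n(\Theta)\mid\Zn]=\sigma K_n+\E[H_n+\beta(\Theta)\mid\Zn].
\end{equation}

\emph{Step 2: expansion of the discovery probability.} Put $X=H+\beta(\Theta)$. The weights are limits of relative frequencies and $\hat\Psi_n\to\Psi$, so $X$ is almost surely a function of $(Z_j)_{j\ge1}$. Moreover $H_n\to H$ in $L^1$. By martingale convergence, the last term of \eqref{eq:stein} tends to $X$ in $L^1$. In addition,
\begin{equation}\label{eq:step}
0\le n\{\phi_n(\theta)-\phi_{n+1}(\theta)\}\le Ca^{-\sigma}nB(2-\sigma,n)\le Ca^{-\sigma}n^{\sigma-1}.
\end{equation}
Thus $D_n:=n\phi_{n+1}(\Theta)-\sigma K_n$ satisfies $\E[D_n\mid\Zn]\to X$ in $L^1$.

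Differentiating $\Phi_n(\theta)=a^{-\sigma}z_n(a)$ gives $|\Phi_n'-\sigma\Phi_n|\le Ca^{1-\sigma}$, so that $|n\phi_n-\sigma\Phi_n|\le C(a^{-\sigma}+a^{1-\sigma})$. Given $\Psi=a$, the variance of $K_n$ is at most $Ca^{-\sigma}n^\sigma$. With \eqref{eq:step} and (R2), these bounds give $\E D_n^2=O(n^\sigma)$. By Taylor's formula at $x_n=\sigma K_n/n$,
\[
\big|n\{d_n(\Theta)-1+e^{-x_n}\}-e^{-x_n}D_n\big|\le\frac{D_n^2}{2n}.
\]
Since $x_n\to0$ in probability, we obtain
\begin{equation}\label{eq:exp}
n\big\{\P(Y_{n+1}\ge1\mid\Zn)-1+e^{-\sigma K_n/n}\big\}\longrightarrow X\qquad\text{in }L^1 .
\end{equation}
Consequently $n\eps_n=\inf_g\E|X-g(K_n)|+o(1)$. The same relation holds for the enlarged class of rules, with $K_n$ replaced by
\[
S_n=\Big(K_{n,1},\dots,K_{n,b_n},\ K_n-\sum_{m\le b_n}K_{n,m}\Big).
\]
As $K_n$ is a function of $S_n$, it remains to prove an upper bound for $K_n$ and a lower bound for $S_n$.

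\emph{Step 3: upper bound.} The variable $\beta(\Theta)+\med(H\mid\Psi)$ is an integrable function of $\Psi$. It can be approximated in $L^1$ by $f(\Psi)$ with $f$ bounded and continuous, and $f(\hat\Psi_n)\to f(\Psi)$ in $L^1$. Hence
\[
\limsup_n\,\inf_g\E|X-g(K_n)|\le\E|H-\med(H\mid\Psi)|.
\]

\emph{Step 4: lower bound.} We first show that every bounded function $W$ of $\Psi$ and of the point process of weights satisfies
\begin{equation}\label{eq:indep}
\E[W\mid\Psi,S_n]\longrightarrow\E[W\mid\Psi]\qquad\text{in }L^1 .
\end{equation}
By approximation in $L^1$, we may assume that $W$ depends only on $\Psi$ and on the weights larger than some $\eta\in(0,1)$. Condition on $\Psi=a$. Let $N$ be the finite number of such weights, and let $S_n'$ be the vector $S_n$ computed from the other features. Since $b_n=o(n)$, we have $S_n=S_n'+(0,\dots,0,N)$ with probability tending to one. The vector $S_n'$ is independent of $(W,N)$ and has independent Poisson coordinates. Its last coordinate has mean
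\[
\int_0^\eta\P(\mathrm{Bin}(n,s)>b_n)\,a\lambda(as)\D s,
\]
which diverges by Fatou's lemma. Shifting a Poisson variable with diverging mean by a fixed integer changes its law by $o(1)$ in total variation. The laws of $(W,S_n)$ and $(W,S_n')$ are thus at distance $o(1)$, and \eqref{eq:indep} follows by dominated convergence in $a$.

Now take $W=\mathrm{sign}(H-\med(H\mid\Psi))$, with its value on ties chosen in $[-1,1]$ so that $\E[W\mid\Psi]=0$. The best rule $g_n(S_n)$ is a conditional median of $X$. It satisfies $|g_n(S_n)|\le2\E[\,|X|\mid S_n]$, so these variables are uniformly integrable. By \eqref{eq:indep}, $\E[Wg_n(S_n)]\to0$. Therefore
\[
\E|X-g_n(S_n)|\ge\E[WX]-\E[Wg_n(S_n)]\longrightarrow\E[WX]=\E|H-\med(H\mid\Psi)|.\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:upper}
Under {\rm(R1)} and {\rm(R2)}, $\delta_n=O(n^{-\sigma/2})$. If the prior is not stable, then $\delta_n\asymp v_n^{-1/2}$ for large $n$.
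\end{Theorem}

\begin{proof}
Let $R_{a,k}$ be the law of $\Zn$ given $\Psi=a$ and $K_n=k$, and let $R_k$ be its law given $K_n=k$. In \eqref{eq:delta}, take for $\kappa$ the law of $\Psi$ given $K_n$. Given $K_n$, the resulting expected distance is the distance between the joint law of $(\Psi,\Zn)$ and the product of its marginals. Disintegrating it in the other order, and then using the triangle inequality and convexity,
\begin{equation}\label{eq:sym}
\delta_n\le\E\|R_{\Psi,K_n}-R_{K_n}\|\le2\,\E\|R_{\Psi,K_n}-R_{\hat\Psi_n,K_n}\|.
\end{equation}
Given $\Psi=a$ and $K_n=k$, the weights of the observed features, in random order, are i.i.d.\ with density
\[
f_a(s)=\{1-(1-s)^n\}s^{-1-\sigma}\ell(as)/z_n(a).
\]
The law of $\Zn$ given these weights does not involve $a$. For $b>0$ put $\omega(s)=\log\{\ell(bs)/\ell(as)\}$, so that $|\omega(s)|\le C|a-b|s$. The Kullback-Leibler divergence satisfies
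\begin{align*}
\int f_a\log\frac{f_a}{f_b}&=\log\int e^\omega f_a-\int\omega f_a\le\int(e^\omega-1-\omega)f_a\\
&\le\frac12\int\omega^2\max\{1,e^\omega\}f_a\le\frac{C(a-b)^2}{z_n(a)},
\end{align*}
because $\ell(as)\max\{1,e^{\omega(s)}\}\le\sup\ell$.

On the event $\{V_n\le1/2,\ z_n(\Psi)\ge c_n/2\}$ we have $1\le K_n\le3\Psi^{-\sigma}z_n(\Psi)$ and $|\hat\Psi_n-\Psi|\le C\Psi V_n$. There, Pinsker's inequality bounds the last distance in \eqref{eq:sym} by $C\Psi^{1-\sigma/2}V_n$. Off this event we have $1\le2V_n+C\Psi/c_n$. In all cases the distance is at most $C(1+\Psi)V_n+C\Psi/c_n$, whose expectation is $O(n^{-\sigma/2})$ by \eqref{eq:V} and (R2). The matching lower bound is Theorem \ref{thm:latent}.
\end{proof}

\begin{Remark}
For a generalized Gamma SP satisfying (R2), $H=\tau\Psi\sum_i\tilde p_i$. So $n\eps_n$ tends to $\tau$ times the mean absolute deviation, about its median given $\Psi$, of the total mass $\Psi\sum_i\tilde p_i$ before scaling. This limit is positive and finite, and $o(1/n)$ cannot be replaced by $O(1/n)$ in Theorem \ref{thm:pred}. Since $\sigma$ may be close to $1$, the factor $\sqrt n$ in Theorem \ref{thm:latent} cannot be replaced by $n^\alpha$ for any $\alpha<1/2$.
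\end{Remark}

\subsection{Two priors with exponentially small errors}

The first example shows that \eqref{eq:growth} cannot be removed from Theorem \ref{thm:pred}.

\begin{Example}\label{ex:log}
Let $\lambda(x)=\min\{x^{-1},x^{-2}\}$ and let $\Psi$ be uniform on $(0,2)$. This SP prior is not stable, and $v_n\sim\log n$. For $a<2$ we have $a\lambda(as)\le1/s$, with equality when $s\le1/2$. Hence
\[
0\le\frac1{n+1}-\phi_{n+1}(\theta)\le\int_{1/2}^1(1-s)^n\D s,
\]
and the constant rule $g=1-e^{-1/(n+1)}$ shows that $\eps_n\le2^{-n}$. On the other hand, Theorem \ref{thm:latent} gives $\delta_n\ge c/\sqrt{\log n}$ for large $n$. The frequencies can thus matter for the latent scale while being almost irrelevant to the discovery probability.
\end{Example}

The second example shows that the theorem does not extend to general features-sampling models, even when $K_n$ grows as a power of $n$.

\begin{Example}
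Take a stable SP with $\sigma\in(0,1)$ and discovery probability $g_n(K_n)$, and add one feature of weight $1/2$, with an independent label from the same distribution. Then $0<\eps_n\le2^{-n}$ for all $n\ge2$.

For the upper bound, suppose that we are also told which observed feature, if any, is the added one. With probability $1-2^{-n}$ it has been observed, and the discovery probability is then $g_n(K_n-1)$. Jensen's inequality gives $\eps_n\le2^{-n}$.

For positivity, consider a sample with a single feature, of frequency $m$. If this is the added feature, the discovery probability is $g_n(0)$. Otherwise it is $(1+g_n(1))/2$, which is larger, because $g_n(0)\le g_n(1)<1$ by the likelihood ratio ordering of the posteriors in $k$. The odds of the second case are proportional to $B(m-\sigma,n-m+1)$, which takes different values at $m=1$ and $m=2$. So the discovery probability is not a function of $K_n$.
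\end{Example}

\section{Discussion and conclusions}\label{sec:disc}

We have shown that the characterizations of \citet{cf} survive a definite amount of error. An SP prior is either stable or misses the postulate for the latent scale by at least order $v_n^{-1/2}$. Under \eqref{eq:growth}, it is either stable or misses the postulate for the discovery probability by at least order $1/n$. Generalized Gamma SPs show that neither order can be increased.

Under (R1) and (R2), Theorem \ref{thm:const} also locates the information that $K_n$ discards. Estimators of Good-Turing type (\citet{ayed}) rely on the rarest features, yet supplying the counts of all frequencies up to $o(n)$ leaves the constant in the error unchanged. At order $1/n$, what is missing from $K_n$ is carried by the common features, which enter the expansion \eqref{eq:exp} through $H$.

We have not determined the weakest growth condition under which $\eps_n\ge c/n$ holds for all non-stable SPs. Example \ref{ex:log} shows that logarithmic growth of $v_n$ is not enough. When $v_n/(\log n)^2$ is unbounded but \eqref{eq:growth} fails, our only lower bound for prediction is the one on logarithmic loss in Corollary \ref{cor:log}.

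\end{document}
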